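\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb,fullpage}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem*}{Remark}
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}

\newcommand{\dtv}{\mathrm{d}_\mathrm{TV}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mfix}{\mathcal{M}_\textnormal{FixedOrder}}
\newcommand{\Mrnd}{\mathcal{M}_\textnormal{RND}}
\newcommand{\Mix}{\textnormal{Mix}}
\newcommand{\state}{\Omega_\sim}

\begin{document}

\title{A short proof that systematic scan mixes rapidly\\ on $H$-colourings of the path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the use of systematic scan to sample a uniform
$H$-colouring of the $n$-vertex path. Pedersen proved that a left-to-right scan
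of overlapping blocks of constant size mixes in $O(\log n)$ scans for every
fixed connected graph $H$. We give a short, self-contained proof for the same
Markov chain, with a smaller constant. Two copies of a block are recoloured
independently, and one is then copied onto the other between the first and last
sites where they agree. Under this coupling each scan contracts the largest
probability of disagreement at a site. The same coupling gives $O(\log n)$
mixing for every order of the blocks, and recovers Pedersen's $O(n\log n)$ bound
for random updates.
\end{abstract}

\section{Introduction}

Graph homomorphisms provide a common language for the models with hard
constraints that arise in combinatorics and statistical physics. Given a fixed
graph $H=(C,E)$, possibly with loops, an \emph{$H$-colouring} of a graph $G$
gives each vertex, or \emph{site}, of $G$ a \emph{colour} from $C$ so that
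neighbouring sites receive colours adjacent in $H$. Taking $H$ to be a clique
gives proper colourings, and taking a single edge with a loop at one end gives
independent sets. The Beach and Widom--Rowlinson models are further examples.

One can sample an $H$-colouring by repeatedly recolouring small blocks of sites.
A \emph{random update} Markov chain chooses each block at random, whereas a
\emph{systematic scan} visits the blocks in a prescribed order. When $G$ is the
$n$-vertex path, Dyer, Goldberg and Jerrum~\cite{DGJ} obtained a mixing time of
$O(n^5)$ scans for any fixed $H$. They also showed that the single-site
Metropolis scan for proper $3$-colourings needs $\Theta(n^2\log n)$ scans.
Pedersen~\cite{Ped} reduced the general bound to $O(\log n)$ by scanning
overlapping blocks, of size depending only on $H$, from left to right. That
theorem is our subject.

The closest later work we know is by Singh, Lindsten and Moulines~\cite{SLM},
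who use Wasserstein matrices to obtain convergence rates independent of $n$ for
block scans in hidden Markov models satisfying a minorisation condition. Their
general theorem \cite[Theorem~4]{SLM} requires the total influence on a boundary
site of one block to be less than one in every block containing that site. Their
estimates do not give this for Pedersen's blocks, in which the right boundary of
one block is the first site of another. Recently Blanca and Rafid~\cite{BR}
derived $O(\log n)$ mixing of single-site scans from approximate tensorisation
of entropy. They assume that single-site moves connect the state space under
every pinning, which already fails for proper $3$-colourings of the path.

In Section~\ref{sec:fixed} we prove Pedersen's theorem directly, using no result
about Markov chains beyond the coupling inequality. The remaining sections are
further applications of the same coupling and are not needed for that proof.
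Section~\ref{sec:any} removes the restriction on the scan order, and
Section~\ref{sec:random} treats random updates.

\subsection{Preliminaries and statement of results}

Throughout, $H$ is connected and has $q\geq2$ colours; with one colour there is
nothing to sample. We write $[i,j]=\{i,\dots,j\}$, and the sites of the path are
$V=[1,n]$ with $n\geq2$. If $H$ is not bipartite then the state space $\state$
consists of all $H$-colourings of the path. If $H$ is bipartite then, as
in~\cite{DGJ,Ped}, we fix either colour class of $H$ and keep only the
colourings $x$ with $x_1$ in that class, since local moves cannot change the
class of $x_1$. Let $\pi$ be uniform on $\state$.

A \emph{block} is an interval $\Theta=[u+1,v-1]\subseteq V$, and $u$ and $v$ are
its left and right \emph{boundaries}. To treat all blocks alike we regard $0$
and $n+1$ as \emph{dummy sites}. They impose no constraint, and any two
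colourings are deemed to agree there. Let $\Omega_\Theta(x)$ be the set of
members of $\state$ equal to $x$ outside $\Theta$. A \emph{heat-bath move} on
$\Theta$ replaces $x$ by a uniform element of $\Omega_\Theta(x)$. These sets
partition $\state$, so the move preserves $\pi$. For a chain $\M$ with
transition matrix $P$, and $0<\eps<1$, the mixing time is
\[
\Mix(\M,\eps)=\min\bigl\{t>0:\dtv(P^t(x,\cdot),\pi)\leq\eps
\text{ for all }x\in\state\bigr\},
\]
where $\dtv$ is total variation distance. Logarithms are natural.

We keep the parameters $s$ and $\beta$ of~\cite{Ped} and add three abbreviations:
\[
s=4q+1,\qquad \beta=\lceil\log(2sq^s+1)\rceil q^s,\qquad
b=\beta s,\qquad \theta=1-q^{-s},\qquad \delta=\theta^\beta.
\]
The choice of $\beta$ ensures that
\begin{equation}\label{eq:delta}
\delta\leq e^{-\beta/q^s}\leq\frac1{2sq^s+1}.
\end{equation}

\begin{defn}\label{def:scan}
Let $n\geq b$ and $m=\lfloor n/b\rfloor-1$. One step, or \emph{scan}, of $\Mfix$
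makes heat-bath moves on $\Theta_0,\dots,\Theta_m$ in turn, where
\[
\Theta_k=[kb+1,\min((k+2)b,n)].
\]
\end{defn}

Every block but the last has $2b$ sites, and the last ends at $n$. (If $n<b$
then one move on the whole path gives an exact sample.) The following theorem
contains the main result of~\cite{Ped}, Theorem~4 there, whose bound is the
right-most expression.

\begin{thm}\label{thm:main}
For every connected graph $H$,
\[
\Mix(\Mfix,\eps)\leq\left\lceil\frac{\log(n\eps^{-1})}{\log(sq^s)}\right\rceil
\leq(4sq^s+2)\log(n\eps^{-1}).
\]
\end{thm}

A scan recolours each site at most twice, so $O(n\log n)$ updates suffice. A
similar bound holds however the blocks are ordered.

\begin{thm}\label{thm:any}
Let $\M_\sigma$ be the scan that updates the blocks of
Definition~\ref{def:scan} in an arbitrary order $\sigma$. For every connected
graph $H$,
\[
\Mix(\M_\sigma,\eps)\leq1+\left\lceil\frac{\log(4n\eps^{-1})}{s\log q}\right\rceil.
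\]
\end{thm}

\begin{rem*}
Pedersen \cite[Theorem~2]{Ped} allows an arbitrary order when every two colours
have a common neighbour in $H$. That result concerns a different chain, with
shorter blocks that need not overlap, and we do not reprove it.
\end{rem*}

The last chain we consider is the random update chain of \cite[Theorem~6]{Ped},
for which we obtain the bound stated there.

\begin{defn}
Let $L=s(2q^s+1)$ and $N=n+L-1$. One step of $\Mrnd$ chooses $a$ uniformly from
the $N$ integers in $[2-L,n]$ and makes a heat-bath move on $[a,a+L-1]\cap V$.
\end{defn}

\begin{thm}\label{thm:random}
For every connected graph $H$,
\[
\Mix(\Mrnd,\eps)\leq\frac{(n+2sq^s+s-1)\log(n\eps^{-1})}{s}.
\]
\end{thm}

\subsection{Review of proof techniques}

\subsubsection{Coupling with a stationary copy}

Run two copies $X$ and $Y$ of a chain on one probability space, with $X$ started
at $x$ and $Y$ started from $\pi$. After $t$ steps $Y$ still has distribution
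$\pi$, and so
\begin{equation}\label{eq:coupling}
\dtv(P^t(x,\cdot),\pi)\leq\Pr(X\neq Y)\leq n\max_{j\in V}\Pr(X_j\neq Y_j).
\end{equation}
We show that this maximum decays geometrically. As $\pi$ has full support, this
also proves ergodicity. Controlling the worst site is the viewpoint of Dobrushin
uniqueness; see Weitz~\cite{Weitz}, Pedersen~\cite{PedBlock} and Singh et
al.~\cite{SLM} for versions with blocks.

\subsubsection{Exchanging independent samples}

The proof in~\cite{Ped} couples block moves whose boundary colours differ at one
end only. A counting construction gives agreement at distance $s$ with positive
probability, and a recursion extends the coupling across the block. A single
initial disagreement is then followed through all later blocks, and its expected
effect is summed. Finally the path coupling theorem of Bubley and
Dyer~\cite{BD} is applied, on a state space enlarged to include invalid
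colourings.

We instead couple the moves from \emph{any} two colourings, by exchanging part of
two independent samples. The idea is taken from van den Berg's disagreement
percolation argument~\cite{vdB}; on a path it is a two-sided form of Doeblin's
coupling of independent chains at their first meeting. The resulting bound has
the same form as those in \cite[Lemma~19]{Ped} and \cite[Lemma~3]{SLM}, but it
covers both boundaries at once and follows from a single conditioning. We
therefore need no recursion, no path coupling and no invalid colourings, and the
analysis of the scan reduces to using one inequality twice.

\section{$H$-colourings of the path using a fixed scan order}\label{sec:fixed}

We first show that two independent recolourings of a block are likely to meet,
then turn this into a coupling, and finally apply the coupling to $\Mfix$. The
only property of $H$ that we need is the following standard fact, versions of
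which appear in~\cite{DGJ,Ped}.

\begin{lem}\label{lem:walk}
If $x,y\in\state$ and $i,j\in V$ satisfy $j-i\geq2q$, then $H$ has a walk of
length $j-i$ from $x_i$ to $y_j$.
\end{lem}

\begin{proof}
Some walk from $x_i$ to $y_j$ has the parity of $j-i$. If $H$ is bipartite then
every such walk does, by the definition of $\state$, and otherwise a detour round
an odd cycle corrects the parity. A shortest walk of this parity never visits a
colour at two times of equal parity, so its length is less than $2q$. Lengthen
it two steps at a time by crossing an edge and returning.
\end{proof}

For the next two lemmas fix a block $\Theta=[u+1,v-1]$ and colourings
$x,y\in\state$, and let $(\xi,\eta)$ be uniform on
$\Omega_\Theta(x)\times\Omega_\Theta(y)$.

\begin{lem}\label{lem:meet}
For sites $i\leq j$ in $V\cap[u,v]$, the probability that $\xi$ and $\eta$
differ at every site of $[i,j]$ is at most $\theta^{\lfloor(j-i)/s\rfloor}$.
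\end{lem}

\begin{proof}
The sites $i,i+s,i+2s,\dots$ of $[i,j]$ enclose $\lfloor(j-i)/s\rfloor$ gaps of
the form $[a+1,a+s-1]$, all inside $\Theta$. Condition on $\xi$, and on $\eta$
outside the gaps. Then $\eta$ fills the gaps independently, each with a uniform
walk of length $s$ from $\eta_a$ to $\eta_{a+s}$. There are at most $q^s$ such
walks. Since $s=2q+(2q+1)$, two applications of Lemma~\ref{lem:walk} show that
one of them has colour $\xi_{a+2q}$ at site $a+2q$. So each gap independently
contains an agreement with probability at least $q^{-s}=1-\theta$.
\end{proof}

\begin{lem}\label{lem:block}
There is a coupling $(x',y')$ of the heat-bath moves on $\Theta$ from $x$ and
$y$ such that, for every $j\in\Theta$,
\begin{equation}\label{eq:block}
\Pr(x'_j\neq y'_j)\leq\theta^{\lfloor(j-u)/s\rfloor}\1_{x_u\neq y_u}
+\theta^{\lfloor(v-j)/s\rfloor}\1_{x_v\neq y_v}.
\end{equation}
\end{lem}

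\begin{proof}
Let $I$ be the interval from the first to the last site of $[u,v]$ at which
$\xi$ and $\eta$ agree, with $I=\emptyset$ if there is no such site. Exchange the
colours of $\xi$ and $\eta$ on $I$ to obtain $(\xi^*,\eta^*)$. Since $\xi$ and
$\eta$ agree at the ends of $I$, every edge is still validly coloured and nothing
changes outside $\Theta$. The exchange also leaves the set of agreements, and
hence $I$, unchanged. It is therefore an involution of
$\Omega_\Theta(x)\times\Omega_\Theta(y)$, so $\eta^*$ is uniform on
$\Omega_\Theta(y)$. Take $(x',y')=(\xi,\eta^*)$.

These two colourings agree on $I$. Thus $x'_j\neq y'_j$ implies that $\xi$ and
$\eta$ differ throughout $[u,j]$ or throughout $[j,v]$. The first event requires
$x_u\neq y_u$, in which case $u\in V$ and Lemma~\ref{lem:meet} bounds its
probability by $\theta^{\lfloor(j-u)/s\rfloor}$. The second event is symmetric.
\end{proof}

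From now on every move of the copies $X$ and $Y$ is coupled in this way.
Averaging over their states before a move, we may replace the indicators
in~\eqref{eq:block} by the probabilities of disagreement at $u$ and $v$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p_j$ and $p'_j$ be the probabilities that $X_j\neq Y_j$ before and after a
given scan, and let $p$ and $p'$ be their maxima over $j$.

Consider a site $j$, and let $\Theta_k$ be the last block containing it. When
$\Theta_k$ is updated, its left boundary $kb$ already has its final colours for
this scan, while its right boundary has not yet been touched. If $k<m$ then
$j\leq(k+1)b$, so the right boundary is more than $b=\beta s$ sites from $j$. If
$k=m$ then the right boundary is a dummy. In both cases Lemma~\ref{lem:block}
gives
\begin{equation}\label{eq:scan}
p'_j\leq\theta^{\lfloor(j-kb)/s\rfloor}p'_{kb}+\delta p.
\end{equation}
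For $1\leq k\leq m$ the last block containing the site $kb$ is $\Theta_{k-1}$,
so \eqref{eq:scan} applied to that site gives $p'_{kb}\leq\delta p'+\delta p$.
This also holds for $k=0$, since $p'_0=0$. Substituting it back
into~\eqref{eq:scan} yields $p'\leq\delta p'+2\delta p$, and so,
by~\eqref{eq:delta},
\[
p'\leq\frac{2\delta}{1-\delta}\,p\leq\frac{p}{sq^s}.
\]
By~\eqref{eq:coupling} the distance from $\pi$ after $t$ scans is at most
$n(sq^s)^{-t}$, which is the first bound of the theorem. Both $\log(sq^s)$ and
$\log(n\eps^{-1})$ exceed $1$, so that bound is at most $2\log(n\eps^{-1})$ and
the second follows.
\end{proof}

\section{$H$-colourings of the path using any scan order}\label{sec:any}

Recall that $\M_\sigma$ updates each of $\Theta_0,\dots,\Theta_m$ once per scan.
As in \cite[Theorem~4]{SLM}, it is enough to control the boundary sites. These
occur in adjacent pairs, and a disagreement at one site of a pair may force a
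disagreement at the other, so we treat each pair as a unit.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $J_k=\{kb,kb+1\}$ for $1\leq k\leq m+1$. Every boundary of a block is a dummy
or lies in some $J_k$. Call $J_k$ \emph{bad} if $X$ and $Y$ differ somewhere on
it. For a given scan let $r$ and $r'$ be the values of
$\max_k\Pr(J_k\text{ is bad})$ at the start and at the end, and let $R$ be its
largest value at any time in the scan, including these two. At most three moves
affect $J_k$, and we apply Lemma~\ref{lem:block} to each.
\begin{itemize}
\item The block $\Theta_{k-1}$ contains $J_k\cap V$, at distance at least $b$
from each of its non-dummy boundaries. Just after this move, $J_k$ is bad with
probability at most $4\delta R$.
\item Each of $\Theta_{k-2}$ and $\Theta_k$, if it exists, contains one site of
$J_k$ and has the other as a boundary. Its opposite boundary is a dummy or is
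$2b$ sites from the contained site. If $J_k$ is not bad before the move then only
the opposite boundary contributes to~\eqref{eq:block}. So the move raises the
probability that $J_k$ is bad by at most $\delta R$.
\end{itemize}
It follows that $R\leq r+6\delta R$ and, since $\Theta_{k-1}$ is updated at some
point, that $r'\leq6\delta R$. By~\eqref{eq:delta} and $s\geq9$ we get $R\leq2r$
and $r'\leq12\delta r\leq q^{-s}r$. Hence $R\leq2q^{-s(t-1)}$ in the $t$-th scan.
Lemma~\ref{lem:block}, applied to the last update of any site in that scan,
bounds its final disagreement probability by $2R$. By~\eqref{eq:coupling} the
distance from $\pi$ after $t$ scans is at most $4nq^{-s(t-1)}$.
\end{proof}

\section{$H$-colourings of the path using random updates}\label{sec:random}

Recall that $\Mrnd$ chooses among $N=n+L-1$ blocks, where $L=2sq^s+s$. We let
both copies choose the same block and again use Lemma~\ref{lem:block}.

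\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $p$ and $p'$ be the largest disagreement probabilities at a site before and
after a step. A site $j$ is updated by exactly $L$ of the $N$ choices. Among
these choices the non-dummy left boundaries lie at distinct positive distances
from $j$, and so do the non-dummy right boundaries. Since
$\sum_{d\geq1}\theta^{\lfloor d/s\rfloor}=sq^s-1$,
\[
p'\leq\frac{N-L+2(sq^s-1)}{N}\,p=\left(1-\frac{s+2}{N}\right)p.
\]
Put $T=N\log(n\eps^{-1})$. By~\eqref{eq:coupling} the mixing time is at most
$\lceil T/(s+2)\rceil$. This is at most $T/s$, because
$T\geq2sq^s\log2\geq s(s+2)$.
\end{proof}

\end{document}
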